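# The Exact Risk of Polynomial Kernels under Sparse Latent Structure

Claude

*Autonomous unpublished manuscript*

## Abstract

Koehler and Risteski compared ReLU networks with polynomials on a regression problem generated by a sparse latent vector. For a Bernoulli–Gaussian latent vector and an orthogonal dictionary, they showed that polynomials of degree $o(\log n/\log\log n)$ have essentially trivial mean squared error. They also gave a construction of higher degree with a high-probability guarantee.

We determine the error of the best degree-$d$ polynomial in this model up to absolute constants, for every degree, every density at most $1/2$ and every signal-to-noise ratio at least $1$. In the sparse limit we determine it up to a factor $1+o(1)$: it is the error of hard thresholding at an explicit level given by elliptic integrals. When the signal-to-noise ratio is of order $\sqrt{\log n}$, this raises the degree lower bound from $\log n/\log\log n$ to $\log^2 n$, which is optimal. The lower bound extends to every dictionary with unit columns, and the upper bound extends to incoherent dictionaries.

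## 1 Introduction

Two classes of predictors can be compared by asking how well one uniformly approximates the other. Koehler and Risteski (2018) proposed a statistical comparison instead: fix a data distribution, and ask how much error each class must make on it. Their distribution comes from sparse coding. A two-layer ReLU network handles it well by thresholding, and the question is what degree a polynomial needs in order to compete.

Their bounds leave two gaps. The lower bound stops near $\log n/\log\log n$, while the construction uses degree $\log^2 n$ times a factor that grows with the size of the signal. Also, the lower bound concerns expected error, while the construction is controlled only on an event of high probability. The distinction matters for polynomials, which can be enormous on rare inputs.

We settle the problem for expected error. A degree constraint turns out to have a simple effect: it forces the predictor to use a threshold that is too high, by an amount we can compute.

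## 2 Overview of results

We use the distribution from the lower bound of Koehler and Risteski, and allow a general dictionary $A\in\mathbb R^{n\times m}$.

- The coordinates of $Z\in\mathbb R^m$ are independent. Each is $N(0,\gamma^2)$ with probability $k/m$ and zero otherwise.
- The observation is $X=AZ+\xi$, with independent noise $\xi\sim N(0,\sigma^2I)$.
- The label is $Y=\langle w,Z\rangle$, where $w\in\{\pm1\}^m$.

Let $R_d$ be the minimum of $\mathbb E(f(X)-Y)^2$ over multivariate polynomials of degree at most $d$. Let $R_\infty$ be the Bayes risk. The zero predictor has risk $k\gamma^2$.

**Theorem 2.1 (Informal).** *Let $A$ be orthogonal and $1\le k\le n^{0.99}$.*

1. *If $\gamma/\sigma=n^{o(1)}$, then $R_d$ is asymptotic to the risk of hard thresholding at an explicit level depending on $d$.*
2. *If $\gamma/\sigma=\Theta(\sqrt{\log n})$, then $R_d\sim k\gamma^2$ exactly when $d=o(\log^2n)$. Polynomials match two-layer ReLU networks up to a factor $1+o(1)$ exactly when $d=\omega(\log^2n)$.*
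3. *If $\gamma/\sigma=\log^\beta n$ with $\beta>1/2$, halving the trivial risk takes degree $\Theta((\log n/\log\log n)^2)$. Coming within a constant factor of ReLU networks takes degree $(\log n)^{\min(1+2\beta,\;2+4\beta/3)+o(1)}$.*

In particular, no fixed power of $\log n$ suffices for all polylogarithmic signal-to-noise ratios. Section 4 gives the precise statements.

## 3 Prior Work

The closest work is Koehler and Risteski (2018), whose conference version appeared in 2019. For orthogonal $A$ they prove
$$R_d\ge \frac{k\gamma^2}{4\big(1+\sqrt{k/n}\,(d+1)^{3d+2}(1+(\gamma/\sigma)^d)\big)^2}.$$
We know of no later improvement for this problem. We use their reduction to univariate polynomials. We also use their idea that a good polynomial must be extremely small on typical noise but can be inaccurate near the threshold.

Their upper bound applies to any sparse $Z$ with $\|Z\|_1\le M$. It uses degree of order $(2+M/\tau)\log^2(Mm/\tau^2)$, where $\tau$ is the threshold. Since it is a high-probability bound, it is consistent with our lower bounds on expected error. We do not determine the optimal degree for that criterion.

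The quantity $R_d$ is the low-degree minimum mean squared error of Schramm and Wein (2022). Sohn and Wein (2025) use it to locate sharp signal thresholds in planted matrix and graph models. Like them, we project onto orthogonal functions of the underlying independent variables (Section 6.4). Alghamdi and Calmon (2021) bound the rate at which polynomial estimators approach the posterior mean in a scalar Gaussian channel, for a fixed compactly supported prior.

Our analytic tools are classical. Polynomials vanishing to high order at a point are Lorentz's *incomplete polynomials*; see Saff and Varga (1978). Comparison with an extremal potential is the basic method of weighted approximation (Saff and Totik, 1997). Correcting a smooth function to an entire one is a standard use of Hörmander's $\bar\partial$-estimate.

## 4 Main Results

Throughout, the columns $A_i$ have unit norm, $0<k\le m/2$, $\gamma\ge\sigma>0$ and $d\ge1$. Until Section 4.2.3, $A$ is orthogonal and $m=n$. The symbol $\asymp$ denotes equality up to absolute constant factors. Set
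$$\varepsilon=\frac{\sigma}{\sqrt{\sigma^2+\gamma^2}},\qquad L=\log\frac n{k\varepsilon}\ge 1,$$
and define
$$b=\varepsilon\sqrt L,\quad \alpha=\varepsilon\sqrt{d/L},\quad \ell=\log(e+\alpha^{-2}),\quad N=L/\ell,\quad t=b+\frac N{\sqrt d}. \tag{1}$$
Note that $b\sqrt d=\alpha L$ and $t=b(1+1/(\alpha\ell))$. Also $N\ge1/3$, because $\alpha^{-2}\le Le^{2L}$. With $G\sim N(0,1)$, let
$$\Psi(x)=\mathbb E[G^2\mathbf 1_{|G|\le x}]\asymp\min(1,x^3).$$
We will use that $\Psi(\lambda x)\le\lambda^3\Psi(x)$ for $\lambda\ge1$.

### 4.1 Regression Using Two-Layer ReLU Networks

The benchmark is a standard thresholding calculation, given in Appendix A.

**Theorem 4.1.** *We have $R_\infty\asymp k\sigma^2+k\gamma^2\min(1,b^3)$. If $L\to\infty$, then*
$$R_\infty\sim k\gamma^2\big(\varepsilon^2+(1-\varepsilon^2)\Psi(\sqrt2\,b)\big).$$
*Two-layer ReLU networks with at most $4n$ hidden units attain both estimates.*

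### 4.2 Regression Using Polynomials

#### 4.2.1 Exact Asymptotics

For a modulus $\eta\in(0,1)$, let $K,E$ be the complete elliptic integrals of the first and second kinds. Let $K',E'$ be those of modulus $\sqrt{1-\eta^2}$. Define a function $\theta(\alpha)$ parametrically by
$$\theta=\sqrt{\frac{\pi}{\eta^2KK'-(K-E)E'}},\qquad \alpha=\frac{\theta(K-E)}\pi. \tag{2}$$
Appendix B shows that this defines a continuous function $\theta:(0,\infty)\to(\sqrt2,\infty)$, and that
$$\theta(\alpha)\to\sqrt2\quad(\alpha\to\infty),\qquad \theta(\alpha)\sim\frac1{2\alpha\log(1/\alpha)}\quad(\alpha\to0). \tag{3}$$
Put $t_*=\theta(\alpha)b$. By (3), $t_*\asymp t$ always, and $t_*\sim N/\sqrt d$ when $\alpha\to0$.

**Theorem 4.2.** *Along any sequence of parameters with $N\to\infty$,*
$$R_d\sim k\gamma^2\big(\varepsilon^2+(1-\varepsilon^2)\Psi(\theta(\alpha)\,b)\big).$$
*The hypothesis holds for every sequence of degrees if $n/k\to\infty$ and $\gamma/\sigma=(n/k)^{o(1)}$.*

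Compared with Theorem 4.1, the degree constraint replaces the threshold $\sigma\sqrt{2L}$ by $\theta(\alpha)\sigma\sqrt L$.

#### 4.2.2 Matching Bounds for All Parameters

**Theorem 4.3.** *For all $n$, $k\le n/2$, $\gamma\ge\sigma$ and $d\ge1$,*
$$R_d\asymp k\sigma^2+\min\{k\gamma^2,\ n\sigma^2,\ k\gamma^2t^3\}.$$

The three terms in the minimum come from the zero predictor, the linear predictor $\langle Aw,X\rangle$ and a polynomial threshold. Substitution in Theorems 4.1–4.3 gives the following.

**Corollary 4.4.** *Let $\mathcal L=\log(n/k)\to\infty$, and fix $\beta,\lambda>0$.*

1. *If $\gamma/\sigma\sim\beta\sqrt{\mathcal L}$ and $d\sim\lambda\mathcal L^2$, then $R_d/(k\gamma^2)\to\Psi(\theta(\sqrt\lambda/\beta)/\beta)$. This tends to $1$ as $\lambda\to0$, and to the Bayes value $\Psi(\sqrt2/\beta)$ as $\lambda\to\infty$.*
2. *If $\gamma/\sigma=\mathcal L^\beta$ with $\beta>1/2$, and $d\sim\lambda(\mathcal L/\log\mathcal L)^2$, then $R_d/(k\gamma^2)\to\Psi\big(1/((2\beta-1)\sqrt\lambda)\big)$.*
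3. *If $\gamma/\sigma=\mathcal L^\beta$, then $R_d=O(R_\infty)$ holds if and only if $d=\Omega(\mathcal L^{1+2\beta})$ for $1/2<\beta\le3/2$, and if and only if $d=\Omega(\mathcal L^{2+4\beta/3}/\log^2\mathcal L)$ for $\beta>3/2$.*

#### 4.2.3 General Dictionaries

Let $\nu=m/\|A\|_{\rm op}^2$ be the stable rank of $A$, and let $\mu=\max_{i\ne j}|\langle A_i,A_j\rangle|$.

**Theorem 4.5.** *There are absolute constants $c,C>0$ such that the following hold.*

*(a) Suppose $k\le\nu/2$, and define $t$ by (1) with $L=\log(\nu/(k\varepsilon))$. Then*
$$R_d\ge c\big(k\sigma^2+\min\{k\gamma^2,\nu\sigma^2,k\gamma^2t^3\}\big).$$

*(b) Define $t$ by (1) with $L=\log(m/\varepsilon)$. If $k\ge1$ and $\mu\le\varepsilon/(100(k+L))$, then*
$$R_d\le C\big(k\sigma^2+k\gamma^2\min\{1,t^3\}\big).$$

For example, let $A$ have independent uniform entries $\pm n^{-1/2}$, with $n\le m\le n^{O(1)}$. With high probability $\nu\asymp n$ and $\mu=O(\sqrt{\log n/n})$. The two bounds then match at every degree, provided $k\ge1$ and $k\gamma/\sigma\le n^{0.49}$.

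## 5 Techniques

The problem reduces to finding a univariate polynomial that is close to the identity under $N(0,1)$ and very small under $N(0,\varepsilon^2)$.

A degree-$d$ polynomial of bounded Gaussian norm grows off the real axis at most like $e^{\sqrt d|\operatorname{Im}z|}$, up to factors of lower order. If such a polynomial has $r$ zeros near the origin, it stays small out to distance about $r/\sqrt d$. Suppressing the noise takes about $N$ zeros. The signal therefore survives only if $d$ is at least of order $N^2$, which explains the squared logarithm. The lower bound makes this precise through the maximum principle for $\log|g|$.

For the upper bound we project the identity onto the polynomials that vanish to order $r$ at zero. The error has an exact Laguerre expansion. This construction gives the term $k\gamma^2t^3$ of Theorem 4.3, and it is asymptotically optimal when $\alpha\to0$. When $\alpha$ is of order one, we instead build a band-limited function from the potential used in the lower bound, and truncate its Hermite expansion.

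## 6 Part 1: Lower Bounds for Polynomial Kernels

Write $\|g\|^2=\mathbb E|g(G)|^2$, and let $u$ also denote the identity function. Let $H_j$ be the orthonormal Hermite polynomials. Complex variables are written $z=x+iy$. In arguments along a sequence of parameters, constants may depend on quantities fixed along the sequence.

### 6.1 Warmup: Predictors of Unrestricted Degree

Put $\Lambda=n/k-1\ge1$ and
$$J(g)=\|g-u\|^2+\Lambda\,\mathbb E|g(\varepsilon G)|^2,\qquad J_d=\min_{\deg g\le d}J(g).$$
For $d=\infty$ the minimum is over all measurable functions. We call the second term of $J$ the *penalty*. It equals $\mathbb E[W(G)|g(G)|^2]$, where $W(u)=(\Lambda/\varepsilon)e^{-u^2(\varepsilon^{-2}-1)/2}$. We have
$$W\le e^L,\qquad \tfrac12e^{L(1-u^2/(2b^2))}\le W(u)e^{-u^2/2}\le e^{L(1-u^2/(2b^2))}. \tag{4}$$
None of our estimates on $J_d$ requires $n$ to be an integer.

The next lemma is the reduction of Koehler and Risteski, followed by a rescaling.

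**Lemma 6.1.** *For orthogonal $A$ and $1\le d\le\infty$, we have $R_d=k\gamma^2(\varepsilon^2+(1-\varepsilon^2)J_d)$.*

*Proof.* By rotation, take $A=I$. The pairs $(Z_i,\xi_i)$ are independent. Hence the variance of $f(X)-Y$ is at least the sum of the variances of its conditional expectations given each pair. These have the form $w_i(f_i(X_i)-Z_i)$ with $\deg f_i\le d$. Conversely, the best univariate predictor has centered error, so its errors in different coordinates are orthogonal. Thus $R_d$ is $n$ times the best univariate risk.

Let $v^2=\sigma^2+\gamma^2$. Given $Z_i\ne0$, we have $X_i\sim N(0,v^2)$, and the posterior of $Z_i$ has mean $\gamma^2X_i/v^2$ and variance $\gamma^2\varepsilon^2$. Writing $f_i(x)=(\gamma^2/v)g(x/v)$ gives
$$k\,\mathbb E[(f_i(X_i)-Z_i)^2\mid Z_i\ne0]+(n-k)\,\mathbb Ef_i(\sigma G)^2=k\gamma^2\big(\varepsilon^2+(1-\varepsilon^2)J(g)\big). \tag{5}$$
Minimizing over $g$ proves the lemma. ∎

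Theorems 4.2 and 4.3 therefore follow, respectively, from
$$J_d\sim\Psi(t_*)\quad\text{if }N\to\infty,\qquad\qquad J_d\asymp\min\{1,\Lambda\varepsilon^2,t^3\}\quad\text{always}.$$

**Lemma 6.2.** *We have $J_\infty\ge\Psi(\sqrt2b)/3$. If $L\to\infty$, then $J_\infty\ge(1-o(1))\Psi(\sqrt2b)$.*

*Proof.* Pointwise minimization gives $J_\infty=\mathbb E[G^2W(G)/(1+W(G))]$. By (4), $W\ge1/2$ on $|u|\le\sqrt2b$. For fixed $\delta>0$ and $L\to\infty$, we have $W\to\infty$ uniformly on $|u|\le(1-\delta)\sqrt2b$. ∎

### 6.2 Main Technique: Growth of the Optimal Polynomial

The degree constraint enters only through the following estimate.

**Lemma 6.3.** *If $\deg h\le d$, then $|h(z)|\le2d^{1/4}\|h\|e^{x^2/4+\sqrt d|y|}$.*

*Proof.* For $0<\rho<1$, Mehler's formula gives
$$\sum_{j\le d}|H_j(z)|^2\le\rho^{-d}(1-\rho^2)^{-1/2}\exp\Big(\frac{\rho x^2}{1+\rho}+\frac{\rho y^2}{1-\rho}\Big).$$
With $\rho=d/(d+1+\sqrt d|y|)$, the right side is at most $e\sqrt{d+1}\,e^{x^2/2+2\sqrt d|y|}$. Apply Cauchy–Schwarz to the Hermite expansion of $h$. ∎

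We also need to turn integral bounds into pointwise bounds.

**Lemma 6.4.** *Let $\Phi$ be entire, with $|\Phi|\le e^M$ on $|z|\le2\lambda$, where $M\ge1$. If $\lambda^{-1}\int_{-\lambda}^\lambda|\Phi|^2=O(1)$, then $|\Phi|=O(M)$ on $[-\lambda,\lambda]$.*

*Proof.* By Cauchy's estimates, the Taylor polynomial of degree $D=\lceil2M\rceil$ is within $e^M2^{-D}\le1$ of $\Phi$ on the interval. By its Legendre expansion, a polynomial of degree $D$ is bounded on an interval by $D+1$ times its root mean square there. ∎

The next lemma, proved in Appendix B, supplies the comparison function.

**Lemma 6.5.** *Fix $\alpha>0$ and let $\theta=\theta(\alpha)$. There are $a\in(0,\sqrt2)$ and a Lipschitz subharmonic function $U$ on $\mathbb C$ with these properties:*

1. *$U$ is harmonic off $\Sigma=[-a,a]\cup\{x\in\mathbb R:|x|\ge\theta\}$.*
2. *On $\mathbb R$, $U(x)\le\min(0,x^2/4-1/2)$, with equality on $\Sigma$. Also $U<0$ on $(-\theta,\theta)$.*
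3. *$U(z)-\alpha|y|\to0$ as $z\to\infty$, and $U(z)>0$ whenever $|x|\ge\theta$ and $y\ne0$.*

### 6.3 Lower Bounds for Orthogonal Dictionaries

The main lemma says that any competitive polynomial discards the signal below $t_*$.

**Lemma 6.6 (Forced thresholding).** *Suppose $N\to\infty$, $t_*=O(1)$ and $\alpha\to\alpha_0\in[0,\infty)$. If $\deg g\le d$ and $J(g)=O(t_*^3)$, then $g(t_*x)/t_*\to0$ uniformly on compact subsets of $(-1,1)\setminus\{0\}$.*

We first deduce the two lower bounds from it.

*Proof of the lower bound in Theorem 4.2.* By passing to subsequences, assume that $\alpha$, $b$ and $t$ converge in $[0,\infty]$. If $\alpha\to\infty$ or $b\to\infty$, Lemma 6.2 suffices. Assume neither holds.

Suppose $t$ is bounded, and let $g$ attain $J_d$. We may assume $J_d\le\Psi(t_*)$. For each fixed $\delta\in(0,1/2)$, Lemma 6.6 gives
$$J_d\ge\|g-u\|^2\ge(1-o(1))\big(\Psi((1-\delta)t_*)-\Psi(\delta t_*)\big).$$
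Let $\delta\to0$.

Suppose instead that $t\to\infty$. Regard $N$ and $t$ as functions of the degree. Then $N$ is nondecreasing, $t(d+1)\ge t(d)/\sqrt2$, and $t(d)\to b$ as $d\to\infty$. Fix $T>\sup b$, and let $d'>d$ be the first degree with $t(d')\le2T$. Then $t(d')\ge T$ and $N(d')\to\infty$. The cases already treated give $J_d\ge J_{d'}\ge(1-o(1))\Psi(cT)$, with $c>0$ absolute. Let $T\to\infty$. ∎

*Proof of the lower bound in Theorem 4.3.* Suppose $J_d/\min\{1,\Lambda\varepsilon^2,t^3\}\to0$ along some sequence. By the preceding proof, $N$ is bounded, so $t\le b+O(d^{-1/2})$. On a subsequence with $\varepsilon\sqrt d\ge1$ we would have $t=O(b)$, contradicting Lemma 6.2. So assume $\varepsilon<d^{-1/2}$.

Let $g$ attain $J_d$. Lemma 6.3 and Cauchy's estimate on discs of radius $d^{-1/2}$ give
$$|g'(u)-1|\le15d^{3/4}J_d^{1/2}\qquad(|u|\le\varepsilon).$$
Thus either $J_d\ge d^{-3/2}/900$, or $g'\ge1/2$ on $[-\varepsilon,\varepsilon]$. In the second case $g(u)^2+g(-u)^2\ge u^2/2$ on that interval, so the penalty is at least $c\Lambda\varepsilon^2$. Hence $J_d\ge c\min\{d^{-3/2},\Lambda\varepsilon^2\}$. Together with Lemma 6.2, this is a contradiction. ∎

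It remains to prove the lemma.

*Proof of Lemma 6.6.*

**Case $\alpha_0>0$.** Here $t_*\sim\theta(\alpha_0)b$. Let $\tilde g(z)=g(bz)/b$, and consider the subharmonic function $v=L^{-1}\log|\tilde g|$. Lemma 6.3, applied to $g-u$, gives
$$|\tilde g(z)|\le|z|+C\sqrt L\,e^{b^2x^2/4+\alpha L|y|}.$$
So $v\le\alpha_0|y|+o(1)$, uniformly on compact sets.

By (4), the bound on the penalty gives $\int|\tilde g(x)|^2e^{L(1-x^2/2)}dx=O(1)$. Apply Lemma 6.4 to $\tilde g(z)e^{L(1/2-z^2/4)}$, with $\lambda=2$ and $M=O(L)$. We obtain
$$v(x)\le x^2/4-1/2+o(1)\qquad(|x|\le2).$$

Take $U$ and $\Sigma$ from Lemma 6.5 for $\alpha_0$, and fix a large $R$. We have shown that $v-U\le o(1)$ on $\Sigma\cap[-R,R]$. On $|z|=R$ we have $v-U\le\delta_R+o(1)$, where $\delta_R\to0$ as $R\to\infty$. The maximum principle on the disc minus $\Sigma$ gives $v\le U+\delta_R+o(1)$ on the whole disc. Since $U<0$ on $(-\theta(\alpha_0),\theta(\alpha_0))$, it follows that $\tilde g\to0$ on compact subsets of that interval.

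**Case $\alpha_0=0$.** Put $t_0=N/\sqrt d=b/(\alpha\ell)\sim t_*$. Now let $\tilde g(z)=g(t_0z)/t_0$ and $v=N^{-1}\log|\tilde g|$. Lemma 6.3 gives
$$|\tilde g(z)|\le|z|+C\sqrt N e^{t_0^2x^2/4+N|y|},$$
so $v\le|y|+o(1)$ on compact sets.

The interval $|x|\le\alpha$ corresponds to $|u|\le b/\ell$. Since $\ell\to\infty$ and $\log(1/\alpha)\le L/(2N)=o(L)$, (4) gives
$$\alpha^{-1}\int_{-\alpha}^\alpha|\tilde g|^2\le e^{-(1-o(1))L}.$$
Apply Lemma 6.4 to the corresponding multiple of $\tilde g$, with $M=O(L)$. On $[-\alpha,\alpha]$ we get
$$v\le-(1/2-o(1))\ell=(1-o(1))\log\alpha.$$

For comparison take
$$U^{(\alpha)}(z)=\operatorname{Re}\sqrt{1-z^2}-\log\big|1+\sqrt{1-z^2}\big|+\log\Big|\frac{z+\sqrt{z^2-\alpha^2}}2\Big|,$$
where $\operatorname{Re}\sqrt{1-z^2}\ge0$ and $\sqrt{z^2-\alpha^2}\sim z$ at infinity. This function is continuous, and harmonic off $[-\alpha,\alpha]\cup\{x\in\mathbb R:|x|\ge1\}$. It equals $\log\alpha+O(1)$ on $[-\alpha,\alpha]$, and it converges uniformly away from zero to $U^{(0)}$.

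The limit vanishes for real $|x|\ge1$ and satisfies $U^{(0)}-|y|\to0$ at infinity. It is even and has derivative $\sqrt{1-x^2}/x$ on $(0,1)$, so it is negative for $0<|x|<1$.

Choose $\delta\to0$ slowly enough that $v\le(1-\delta)U^{(\alpha)}$ on $[-\alpha,\alpha]$. Apply the maximum principle to $v-(1-\delta)U^{(\alpha)}$ as in the first case. This gives $v\le U^{(0)}+o(1)$ on compact sets avoiding zero, which proves the lemma. ∎

### 6.4 Lower Bounds for Arbitrary Dictionaries

*Proof of Theorem 4.5(a).* Let $F=f(X)-Y$, which we may assume centered. Put $p=k/m$ and $\xi_i=\langle A_i,\xi\rangle$. The vector $X-A_i(Z_i+\xi_i)$ is independent of $(Z_i,\xi_i)$. Hence
$$F_i:=\mathbb E[F\mid Z_i,\xi_i]=w_i\big(f_i(Z_i+\xi_i)-Z_i\big),\qquad\deg f_i\le d.$$
Split $F_i=B_i+D_i$, where $B_i=\mathbb E[F\mid\xi_i]$.

Each $D_i$ has mean zero given $\xi$ and $(Z_j)_{j\ne i}$, so the $D_i$ are orthogonal. Also $\mathbb E[FD_i]=\mathbb ED_i^2$. Bessel's inequality gives $\sum_i\mathbb ED_i^2\le\mathbb EF^2$.

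For fixed $j\ge1$, the Gram matrix of the variables $H_j(\xi_i/\sigma)$ is the $j$th entrywise power of $A^\top A$. Its norm is at most $\|A\|_{\rm op}^2$, since entrywise multiplication by a correlation matrix does not increase operator norm (Schur's inequality). Variables with different $j$ are orthogonal. Expanding each $B_i$ in Hermite polynomials therefore gives $\sum_i\mathbb EB_i^2\le(m/\nu)\mathbb EF^2$.

Write $Z_i=\beta_iZ_i'$, with $\beta_i\sim\mathrm{Bernoulli}(p)$ and $Z_i'\sim N(0,\gamma^2)$ independent. Then $F_i=Q_i+\beta_i\Delta_i$, where $Q_i$ depends only on $\xi_i$ and $\Delta_i$ only on $(\xi_i,Z_i')$. We have
$$B_i=Q_i+p\,\mathbb E[\Delta_i\mid\xi_i],\qquad\mathbb ED_i^2\ge p(1-p)\mathbb E\Delta_i^2.$$
Using $2k\le\nu\le m$, we obtain
$$\begin{aligned}k\,\mathbb E(Q_i+\Delta_i)^2+(\nu-k)\mathbb EQ_i^2&\le2\nu\,\mathbb EQ_i^2+2k\,\mathbb E\Delta_i^2\\&\le4\nu\,\mathbb EB_i^2+4k\,\mathbb E\Delta_i^2\\&\le4\nu\,\mathbb EB_i^2+8m\,\mathbb ED_i^2.\end{aligned}$$
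The average over $i$ of the last expression is at most $12\,\mathbb EF^2$. The first expression is the left side of (5) with $n=\nu$. The lower bound on $J_d$ completes the proof. ∎

## 7 Part 2: Optimal Polynomial Constructions

For odd $r\ge3$, let $g_r$ be the orthogonal projection of $u$ onto $\operatorname{span}\{u^j:r\le j\le d\}$ in Gaussian $L^2$. It is odd, and $\|g_r\|\le1$. Put $\rho=r/\sqrt d$.

**Theorem 7.1.**

*(a) We have $\|g_r-u\|^2\le C\rho^3$. If $r\to\infty$ and $\rho=O(1)$, then $\|g_r-u\|^2\sim\Psi(\rho)$.*

*(b) Take any $\varepsilon\in(0,\sqrt3/2]$ and $L\ge1$, and use the notation (1). If $4b\le\rho\le\rho_0$, then*
$$\varepsilon e^L\,\mathbb Eg_r(\varepsilon G)^2\le C(\rho_0)\rho^3\Big[e^{-L}+re^L(4e\alpha L/r)^{2r}\Big].$$

*(c) There is an absolute $C_0\ge9$ such that, if $r\ge C_0(\alpha L+N)$, then $4b\le\rho$ and the bracket in (b) is at most $2e^{-L}$.*

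**Theorem 7.2.** *If $L\to\infty$, $b=O(1)$ and $\alpha\to\alpha_0\in(0,\infty)$, then $J_d\le(1+o(1))\Psi(\theta(\alpha_0)b)$.*

We derive the main upper bounds from these two statements, and then prove them.

*Proof of the upper bound in Theorem 4.3.* We have $J(0)=1$ and $J(u)=\Lambda\varepsilon^2$. Let $r$ be the least odd integer that is at least $C_0(\alpha L+N)$. Since $N\ge1/3$, we have $r\ge3$ and $\rho\asymp t$. If $\rho>1$, the zero polynomial suffices. Otherwise Theorem 7.1 and $\Lambda\le\varepsilon e^L$ give $J(g_r)\le Ct^3$. ∎

*Proof of the upper bound in Theorem 4.2.* Pass to subsequences as before. If $t_*\to\infty$, use $g=0$. So assume $t_*=O(1)$. Theorem 7.2 covers a finite positive limit of $\alpha$.

If $\alpha\to\infty$, fix $\alpha_0$ and lower the degree to $\lfloor\alpha_0^2L/\varepsilon^2\rfloor$. Apply Theorem 7.2, then let $\alpha_0\to\infty$ and use (3).

If $\alpha\to0$, fix $\delta>0$ and take an odd $r\sim(1+\delta)N$. Then $\rho\sim(1+\delta)t_*$ and $b/\rho=O(\alpha\ell)\to0$. Moreover,
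$$(4e\alpha L/r)^{2r}=e^{-(1+o(1))r\ell}=e^{-(1+\delta+o(1))L}.$$
Since $r=O(L)$, the bracket in Theorem 7.1(b) tends to zero. Hence $J(g_r)\sim\Psi((1+\delta)t_*)$. Let $\delta\to0$. ∎

*Proof of Theorem 4.5(b).* Rescale so that $\sigma^2+\gamma^2=1$; then $\sigma=\varepsilon$. We may assume $d\le2L/\varepsilon^2$, since degree $\lceil L/\varepsilon^2\rceil$ already gives $t\le2b$. Let $r$ be the least odd integer that is at least $2C_0(\alpha L+N)$. Again $\rho\asymp t$, and we may assume $\rho\le1$. Use the predictor
$$f(X)=\sum_iw_ig_r(X_i'),\qquad X_i'=\langle A_i,X\rangle.$$

We first record that, for $\deg h\le d$ and $\delta\ge0$,
$$\mathbb Eh(\sqrt{1+\delta}\,G)^2=\sum_{j\ge0}\frac{\delta^j}{j!}\|\partial^je^{\delta\partial^2/2}h\|^2\le e^{2d\delta}\|h\|^2. \tag{6}$$
The equality comes from the Hermite expansion of $h(G+\sqrt\delta G')$ in an independent Gaussian $G'$. The inequality holds because differentiation has norm $\sqrt d$ on these polynomials.

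Condition on the support $S$ of $Z$, and put $s=|S|$. The $X_i'$ are then jointly Gaussian and centered. Their variances lie in $[1,1+\mu^2s]$ for $i\in S$ and in $[\varepsilon^2,\varepsilon^2+\mu^2s]$ otherwise. Decompose
$$f(X)-Y=\sum_{i\in S}w_i(X_i'-Z_i)+\sum_{i\in S}w_i(g_r-u)(X_i')+\sum_{i\notin S}w_ig_r(X_i').$$
Suppose $s\le7(k+L)$. Then $\mu s\le\varepsilon/10$ and $d\mu^2s\le1$. We bound the second moments of the three sums.

- Since $\|A_S^\top A_S-I\|_{\rm op}\le\mu s$, the first is at most $s((\mu s)^2+\varepsilon^2(1+\mu s))\le2s\varepsilon^2$.
- In the second sum, each term is centered and has second moment $O(\rho^3)$ by (6). Distinct $X_i'$ with $i\in S$ have correlation at most $3\mu$ in absolute value. By Hermite expansion, the same holds for functions of them. The total is $O(s\rho^3)$.
- For $i\notin S$, the standard deviation of $X_i'$ lies in $[\varepsilon,1.01\varepsilon]$. Using it in place of $\varepsilon$ increases $\alpha L+N$ by a factor less than two. Theorem 7.1(b,c) gives $\mathbb E[g_r(X_i')^2\mid S]\le C\rho^3e^{-2L}/\varepsilon\le C\rho^3/m^2$. So the third is $O(\rho^3)$.

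For arbitrary $s$, use (6) when the variance of $X_i'$ exceeds one, and the density ratio bound $1/\varepsilon$ otherwise. Since $2d\mu^2\le1$, the conditional risk is at most $2m^2\varepsilon^{-1}e^s+2s\le4e^{2L+s}$. Also $\mathbb Ee^{2s}\le e^{7k}$. Thus the event $s>7(k+L)$ contributes at most $4e^{-5L}\le4\varepsilon^2$.

Averaging over $S$ gives risk $O(k\varepsilon^2+k\rho^3)$, as required. ∎

We now prove the two construction theorems.

*Proof of Theorem 7.1.* (a) Write $r=2q+1$, and write odd functions as $uP(u^2/2)$. This identifies the Gaussian norm with the norm of $P$ under the density $v^{1/2}e^{-v}/\Gamma(3/2)$ on $(0,\infty)$. We must approximate $1$ using the powers $v^i$ with $q\le i<d/2$.

The Laguerre functions $v^q\mathsf L_j^{(2q+1/2)}(v)$, $j\ge0$, form a complete orthogonal system in this space. Their norms and, by Rodrigues' formula, their inner products with $1$ are given by
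$$\int_0^\infty v^{2q+1/2}e^{-v}\big(\mathsf L_j^{(2q+1/2)}\big)^2dv=\frac{\Gamma(j+2q+3/2)}{j!},$$
$$\int_0^\infty v^{q+1/2}e^{-v}\,\mathsf L_j^{(2q+1/2)}dv=\frac{\Gamma(q+3/2)\Gamma(q+j)}{\Gamma(q)\,j!}.$$
With $i=q+j$, Parseval's identity gives
$$\|g_r-u\|^2=\frac{\Gamma(q+3/2)^2}{\Gamma(3/2)\Gamma(q)^2}\sum_{i\ge\max(q,d/2)}\frac{\Gamma(i)^2}{\Gamma(i-q+1)\Gamma(i+q+3/2)}.$$
By log-convexity, the denominator of the summand is at least $\Gamma(i+5/4)^2$. The whole expression is therefore at most $Cq^3\sum_{i\ge d/2}i^{-5/2}\le C\rho^3$.

If $r\to\infty$ and $\rho=O(1)$, then $q^2/i$ is bounded throughout the sum. Since $(\log\Gamma)''(v)\sim1/v$, the summand is uniformly $(1+o(1))i^{-5/2}e^{-q^2/i}$. Comparing the sum with an integral gives
$$\|g_r-u\|^2\sim\frac1{\Gamma(3/2)}\int_0^{2q^2/d}v^{1/2}e^{-v}dv\sim\Psi(\rho).$$

(b) The left side equals $(2\pi)^{-1/2}\int g_r(u)^2e^{L-u^2/(2\varepsilon^2)}du$.

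For $|u|>4b$, the exponential is at most $e^{-u^2/2}e^{L(1-u^2/(8b^2))}$. Using $g_r^2\le2(g_r-u)^2+2u^2$ and (a), this region contributes at most $Ce^{-L}(\rho^3+b^3)$.

On $|z|=\rho$, part (a) and Lemma 6.3 give $|g_r(z)|\le C(\rho_0)\rho\sqrt r\,e^r$. Since $g_r$ vanishes to order $r$ at zero, Schwarz's lemma gives
$$|g_r(u)|\le C(\rho_0)\rho\sqrt r\,(4eb/\rho)^r\qquad(|u|\le4b).$$
Integrate its square against $e^L$ over this interval of length at most $2\rho$, and use $b/\rho=\alpha L/r$.

(c) We have $(e+\alpha^{-2})^{1/4}\le C(1+1/(\alpha\ell))$. So for large $C_0$,
$$r/(\alpha L)\ge C_0(1+1/(\alpha\ell))\ge4e^{2+\ell/4}.$$
Hence $4b\le\rho$, and $(4e\alpha L/r)^{2r}\le e^{-2r-r\ell/2}\le r^{-1}e^{-2L}$. ∎

For Theorem 7.2 we use the following case of Hörmander (1990, Theorem 4.4.2).

**Theorem 7.3 (Hörmander).** *Let $\varphi$ be continuous and subharmonic on $\mathbb C$, and let $h$ be smooth with compact support. There is a smooth $v$ with $\bar\partial v=h$ and*
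$$\int_{\mathbb C}|v|^2e^{-\varphi}(1+|z|^2)^{-2}\le\int_{\mathbb C}|h|^2e^{-\varphi}.$$

*Proof of Theorem 7.2.* Fix $\delta>0$ and put $\lambda=1+\delta$. Take $U$ from Lemma 6.5 for $\alpha_0$, and set
$$\tilde U(z)=U(z/\lambda),\qquad\theta_j=\lambda\theta(\alpha_0)+(j-1)\delta\quad(1\le j\le5).$$
On the real line, $\tilde U\le\min(0,x^2/4-1/2)$. Everywhere, $\tilde U\le\alpha_0|y|/\lambda+C$. Constants below may depend on $\delta$, $\alpha_0$ and $\sup b$.

**Step 1: an almost holomorphic cutoff.** Choose $H\ge\delta$ so that $\tilde U\ge1$ for $|y|\ge H$. Let $Q_j=\{|x|\le\theta_j,\ |y|\le H+j\}$. On the closure of $Q_5\setminus Q_1$ we have $\tilde U\ge0$. On the part of that set where $|y|\ge\delta/2$, we have $\tilde U\ge c_0$ for some $c_0>0$.

Fix $\kappa>0$ with $\kappa(H+5)^2\le c_0/2$, and define
$$\psi(z)=\sqrt{\kappa L/\pi}\int_{-\theta_3}^{\theta_3}e^{-\kappa L(z-v)^2}dv.$$
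The same integral over $\mathbb R$ equals one. So both $|\psi|$ and $|1-\psi|$ are at most $e^{\kappa Ly^2}$. The Gaussian tail bound improves this by a factor $e^{-\kappa L\delta^2}$, for $|1-\psi|$ when $|x|\le\theta_2$ and for $|\psi|$ when $|x|\ge\theta_4$.

Take fixed smooth functions $\chi_0,\chi_1:\mathbb C\to[0,1]$. Let $\chi_0$ equal one on $Q_1$ and be supported in $Q_2$. Let $\chi_1$ equal one on $Q_4$ and be supported in $Q_5$. Put
$$\Theta(z)=z\big(\chi_0(1-\psi)+\chi_1\psi\big).$$
On the real line the factor multiplying $z$ lies in $[0,1]$. It equals one for $|x|\le\theta_1$ and zero for $|x|\ge\theta_5$. We have $\bar\partial\Theta=z((1-\psi)\bar\partial\chi_0+\psi\bar\partial\chi_1)$. Treating $|y|\ge\delta/2$ and $|y|<\delta/2$ separately gives
$$|\bar\partial\Theta|\le Ce^{L(\tilde U-c_1)},\qquad c_1=\min(c_0/2,\,3\kappa\delta^2/4).$$

**Step 2: correction to an entire function.** Let $B(z)=(\sin(z/R)/(z/R))^3$, with $R\ge1$ fixed and large enough that $B$ has no zero on $Q_5$. Apply Theorem 7.3 with $\varphi=2L\tilde U$ and $h=\bar\partial\Theta/B$, obtaining $v$.

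Let $D$ be the disc of radius $1/L$ about $z$. The Cauchy–Pompeiu formula, applied to $v$ times a cutoff on $D$, gives
$$|v(z)|\le C\big(L\|v\|_{L^2(D)}+L^{-1}\sup_D|h|\big)\le CL(1+|z|^2)e^{L(\tilde U(z)-c_1)}.$$
The second inequality uses that $\tilde U$ is Lipschitz. Thus $V=\Theta-Bv$ is entire, and
$$|V(z)-\Theta(z)|\le\frac{CL}{1+|z|}e^{L(\tilde U(z)-c_1)+3|y|}. \tag{7}$$

Set $g(u)=u-bV(u/b)$. By (7) and $\tilde U\le0$ on $\mathbb R$,
$$\|g-u\|\le\Psi(\theta_5b)^{1/2}+o(b^{3/2}).$$
By (4), the penalty of $g$ is at most
$$2b^3\int_{|x|\ge\theta_1}x^2e^{L(1-x^2/2)}dx+2b^3\int_{\mathbb R}|V-\Theta|^2e^{L(1-x^2/2)}dx.$$
The first term is $o(b^3)$ because $\theta_1>\sqrt2$. The second is $o(b^3)$ by (7) and $2\tilde U\le x^2/2-1$. Hence $J(g)\le(1+o(1))\Psi(\theta_5b)$.

**Step 3: truncation.** By (7), $V$ has exponential type at most $\alpha_0L/\lambda+3$, and its norm in $L^2(\mathbb R)$ is $O(1)$. By the Paley–Wiener theorem and Cauchy–Schwarz, $V(u/b)$ is an integral of functions $e^{i\omega u}$ against a measure of total variation $O(\sqrt L)$, supported on
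$$|\omega|\le(\alpha_0L/\lambda+3)/b=(1+o(1))\sqrt d/\lambda.$$

Since $e^{i\omega u}=e^{-\omega^2/2}\sum_j(i\omega)^jH_j(u)/\sqrt{j!}$, truncating at degree $d$ has squared error $\Pr[\mathrm{Poisson}(\omega^2)>d]$. For these $\omega$, this is at most $e^{-cd}$. The degree-$d$ Hermite truncation $P$ of $g$ therefore satisfies $\|P-g\|\le Cb\sqrt Le^{-cd/2}$.

As $W\le e^L$, we have
$$|J(P)^{1/2}-J(g)^{1/2}|\le(1+e^L)^{1/2}\|P-g\|.$$
This is $o(b^{3/2})$, because $d=\alpha^2L^2/b^2=\Omega(L^2)$ and $b\ge e^{-L}$. Taking the real part of $P$ does not increase $J$. Thus $J_d\le(1+o(1))\Psi(\theta_5b)$, and we let $\delta\to0$. ∎

## 8 Conclusions

In the Bernoulli–Gaussian model, the cost of using a degree-$d$ polynomial in place of a ReLU network is an explicit increase in the threshold. This determines both the degree at which polynomials first become useful and the degree, often much larger, at which they become competitive.

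The corresponding question for high-probability error remains open. Lemma 6.3 uses the whole Gaussian tail of the signal, and a predictor that may fail on a rare event need not obey it. It would also be interesting to find the risk for coherent dictionaries, where Theorem 4.5 gives only a lower bound.

## Appendix A: Upper Bound via a Two-Layer ReLU Network

*Proof of Theorem 4.1.* The lower bounds follow from Lemmas 6.1 and 6.2.

Let $g$ be the odd continuous function that vanishes for $|u|\le\sqrt2b$, equals $u$ for $|u|\ge\sqrt2b(1+1/L)$, and is linear in between. It is a linear combination of four ReLUs. Since $\Lambda\le\varepsilon e^L$,
$$J(g)\le\Psi\big(\sqrt2b(1+1/L)\big)+\varepsilon^3e^L\,\mathbb E[G^2\mathbf 1_{|G|>\sqrt{2L}}]\le(1+1/L)^3\Psi(\sqrt2b)+Cb^3/L.$$
Apply the rescaled $g$ to each coordinate of $A^\top X$, as in Lemma 6.1. The errors are centered because $g$ is odd, so the risk is given by (5). This proves both estimates for bounded $b$. For large $b$, use the zero network. ∎

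## Appendix B: The Extremal Potential

We prove Lemma 6.5 and the stated properties of (2).

**Construction.** Fix $\eta\in(0,1)$. For now let $\theta>0$ be arbitrary, and put $a=\eta\theta$. In the upper half-plane let $S(z)=\sqrt{(z^2-a^2)(z^2-\theta^2)}$, with $S\sim z^2$ at infinity. Its boundary values are $|S|$ for $|x|>\theta$, $-|S|$ for $|x|<a$, and $i\,\mathrm{sgn}(x)|S|$ on the two remaining intervals, which we call the gaps. Define
$$F(z)=\frac{S(z)}{\pi i}\int_0^a\frac{v^2\,dv}{|S(v)|(z^2-v^2)}. \tag{8}$$
Then $F=-i\alpha+O(z^{-2})$ at infinity, where
$$\alpha=\frac1\pi\int_0^a\frac{v^2dv}{|S(v)|}=\frac{\theta(K-E)}\pi.$$

Put $j(z)=z^2/\sqrt{\theta^2-z^2}$. Using
$$\int_0^a\frac{dv}{\sqrt{a^2-v^2}\,(z^2-v^2)}=\frac\pi{2z\sqrt{z^2-a^2}},$$
we get, for $|z|<\theta$,
$$F(z)=\frac z2-\frac{S(z)}{\pi i}I(z),\qquad I(z)=\int_0^a\frac{j(z)-j(v)}{z^2-v^2}\frac{dv}{\sqrt{a^2-v^2}}. \tag{9}$$
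Here $I$ is analytic in $|z|<\theta$. It is positive on $(-\theta,\theta)$, because $j$ is an increasing function of $x^2$. Also $I(0)=K/\theta$.

By (8) and (9), $F$ is bounded and continuous on the closed upper half-plane, and $\operatorname{Re}F$ is odd on $\mathbb R$. Its boundary values satisfy:

- On $(-a,a)$: $\operatorname{Re}F=x/2$ and $\operatorname{Im}F<0$.
- On the gaps: $F$ is real, with $0<F<x/2$ on $(a,\theta)$.
- For $|x|>\theta$: $\operatorname{Re}F=0$ and $\operatorname{Im}F<0$.

Let $U(z)=\operatorname{Re}\int_\theta^zF$, extended by $U(\bar z)=U(z)$. In the upper half-plane, $U_x=\operatorname{Re}F$ and $U_y=-\operatorname{Im}F$. So $U$ is Lipschitz, and it is harmonic across the gaps by reflection. It is subharmonic because $U_y(x+i0)\ge0$. The minimum principle gives $U_y>0$ in the upper half-plane.

On the real line, $U$ vanishes for $|x|\ge\theta$ and is negative otherwise. With $c=-U(0)>0$, we have $U(x)\le x^2/4-c$, with equality exactly on $[-a,a]$. The expansion of $F$ shows that $U-\alpha|y|$ tends to a constant at infinity, and the real values show that this constant is zero.

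**Normalization.** The function $Q=iS\,(F-zF')$ is real on the real axis and bounded near the four branch points. By reflection it extends to an entire function. It equals $\alpha z^2+O(1)$ at infinity, and $F(0)=-iaK/\pi$ by (9). Liouville's theorem gives
$$Q(z)=\alpha z^2-a^2\theta K/\pi.$$
On $(a,\theta)$ we thus have $(2U-xF)'=F-xF'=-Q/|S|$. Integrate over this interval, using $F(a)=a/2$, $F(\theta)=0$ and the standard integrals
$$\int_a^\theta\frac{dx}{|S|}=\frac{K'}\theta,\qquad\int_a^\theta\frac{x^2dx}{|S|}=\theta E'.$$
The result is
$$2c=\frac{\theta^2}\pi\big(\eta^2KK'-(K-E)E'\big).$$
In particular, the denominator in (2) is positive, and the choice of $\theta$ in (2) makes $c=1/2$. Then $U(a)<0$ gives $a<\sqrt2$, and $0=U(\theta)<\theta^2/4-1/2$ gives $\theta>\sqrt2$. This establishes every property in Lemma 6.5 for the value of $\alpha$ attached to $\eta$.

**Parametrization.** Suppose two moduli give the same $\alpha$, with potentials $U_1,U_2$ and sets $\Sigma_1,\Sigma_2$. Then $U_1-U_2$ is subharmonic off $\Sigma_2$, nonpositive on $\Sigma_2$, and tends to zero at infinity. Hence $U_1\le U_2$, and by symmetry $U_1=U_2$. The potential determines $a$ and $\theta$, so the moduli agree. Thus $\eta\mapsto\alpha$ is continuous and injective.

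As $\eta\to1$, $K$ diverges logarithmically, $\eta^2K'-E'=O(1-\eta)$ and $EE'\to\pi/2$. So $\theta\to\sqrt2$ and $\alpha\to\infty$.

As $\eta\to0$, we have $K\to\pi/2$, $K-E\sim\pi\eta^2/4$, $K'\sim\log(1/\eta)$ and $E'\to1$. Therefore
$$\theta^2\sim\frac2{\eta^2\log(1/\eta)},\qquad\alpha\sim\frac\eta{\sqrt{8\log(1/\eta)}},\qquad\alpha\theta\sim\frac1{2\log(1/\alpha)}.$$
It follows that $\eta\mapsto\alpha$ is a homeomorphism from $(0,1)$ onto $(0,\infty)$, that $\theta(\alpha)$ is continuous, and that (3) holds. ∎
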